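# Causal Representation Learning from One Bit per Latent at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous processes are often recorded only through coarse events, such as whether it rained or whether a neuron fired. Single-parent decoding, in which each measurement depends on one latent variable, identifies the latents and their causal graph when the decoder is invertible and the noise is additive and Gaussian. We ask what it costs statistically to know nothing about the measurements except their single-parent structure. For generic connected linear Gaussian dynamics, it costs almost nothing. Each latent may have one binary child, produced by an unknown noisy mechanism that need not be monotone or continuous. From one trajectory of length $T$, we recover the grouping of the measurements and the causal graph, and estimate the causal coefficients with error $T^{-1/2+o(1)}$. Observing the latents directly gives the same exponent. This holds even though, for typical binary mechanisms, no window of fixed length identifies the coefficients.

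## 1 Introduction

A climate scientist may wish to relate regional circulation patterns using only records of wet and dry days. A neuroscientist may wish to relate brain regions using only spikes. It is plausible in both cases that each sensor responds to one high-level variable. It is much harder to say how the sensor responds.

Brouillard et al. (2024) call the first assumption *single-parent decoding* and prove that it identifies a temporal causal representation. Their theorem also requires a decoder that is a diffeomorphism onto its image, additive Gaussian noise, and more measurements than latents. The proof removes the noise and inverts the decoder. Neither step is possible for a binary measurement.

In this paper, we keep the single-parent structure and discard the rest of the observation model. Each measurement is drawn from an arbitrary unknown conditional distribution given its parent, which we call a *channel*. We take the latent dynamics to be linear and Gaussian, as in the climate study and the nonlinear-decoding experiment of Brouillard et al.

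The difficulty is that a channel has infinitely many degrees of freedom. We show that these can absorb a small change in the dynamics exactly, over any fixed time window. One might then expect slow estimation or none. Nevertheless, windows of length $o(\log T)$ give a nearly parametric rate.

**Contributions.**

1. We give an estimator that recovers the causal coefficients from binary data with error $T^{-1/2+o(1)}$, locally uniformly and without regularity of the channels. (Section 3.3, Proposition 3)
2. We identify the channels, the dynamics and the number of latents with one child per latent. (Proposition 1)
3. We prove that no fixed window suffices for typical binary channels. (Proposition 2)

## 2 Related Work

**Causal representation learning.** Sparse decoders give identifiability in linear models (Monti and Hyvärinen, 2018) and in nonlinear models with two anchor measurements per latent (Moran et al., 2022). Temporal results usually assume an injective decoder (Yao et al., 2022), possibly with unknown additive noise (Hälvä et al., 2021). Chen et al. (2024) allow a non-invertible decoder if a finite window determines the latents. Fu et al. (2026), building on Hu and Schennach (2008), allow general noise but require injective conditional-distribution operators. These conditions all fail for continuous latents with binary measurements. Alexandrovich et al. (2016) and Zhang et al. (2026) treat discrete latents. Cui and Xu (2026) prove non-identifiability caused by a free latent distribution, whereas in Proposition 2 the channel is free.

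**Transformed Gaussian processes.** Recovering a covariance through a known nonlinearity is classical (Grünbaum, 1972). Latent Gaussian count models are estimated through Hermite expansions (Jia et al., 2023; Düker et al., 2024), but their links are noiseless and monotone, so the marginals determine them. An et al. (2022) learn a non-invertible observation function when the dynamics are known.

**Borrowed ideas.** Separating modes in multi-time correlations by an arithmetic independence condition comes from scenery reconstruction, where the hidden motion has a known law (Matzinger and Lember, 2006; Gross, 2020). Our filters are those of Prony's method. Lemma 2 adapts the proof of Hardy's uncertainty principle (Hardy, 1933). Appendix D is modeled on the independence of subgraph densities (Erdős et al., 1979).

## 3 Causal Discovery with Single-Parent Channels

### 3.1 Generative Model

**Transition model.** The latents $z^t\in\mathbb R^{d_z}$ form a stable stationary autoregression
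$$z^t=\sum_{k=1}^\tau A_kz^{t-k}+\eta^t,\qquad \eta^t\overset{\text{iid}}{\sim}\mathcal N(0,Q),$$
with $Q$ diagonal and positive definite. Each latent is scaled to unit variance. The causal graph $G$ is the pattern of nonzero entries of $A_1,\dots,A_\tau$.

**Observation model.** A graph $F$ assigns a parent $pa(j)$ to each of the $d_x$ observed variables, and every latent has a child. Given the latent trajectory, the vectors $x^t$ are independent and
$$x^t_j\sim K_j(\,\cdot\mid z^t_{pa(j)}).$$
The noise may be arbitrarily dependent across the coordinates of $x^t$. The channel $K_j$ is *informative* if some event probability $K_j(B\mid\cdot)$ is not almost everywhere constant. It is *even* if all its event probabilities are even functions. We identify functions that agree almost everywhere.

**Roots.** Let $N=d_z\tau$. The *roots* $\lambda_1,\dots,\lambda_N$ are the eigenvalues of the companion matrix. When they are distinct, diagonalization gives
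$$R_{pp'}(h):=\mathbb E[z_p^{t+h}z_{p'}^t]=\sum_{i=1}^N v_{pi}w_{p'i}\lambda_i^h\qquad(h\ge0).\tag{1}$$
Put $c_{pi}=v_{pi}w_{pi}$, so that $\sum_ic_{pi}=1$, and let $I_p=\{i:c_{pi}\ne0\}$. For an observed variable $j$, the symbols $v_j,w_j,c_j,I_j$ refer to its parent, and likewise for $R_{jl}$. We use multi-index notation, and products of vectors are coordinatewise.

**Assumption 1.**

(i) The roots are nonzero, and $\lambda^\alpha\ne1$ for every nonzero $\alpha\in\mathbb Z^N$.

(ii) $N\ge2$, and the graph that links two roots whenever some $I_p$ contains both is connected.

Suppose $N\geq2$, $G$ is connected when directions are ignored, and each latent has all $\tau$ of its own lags as parents. Then the assumption holds for almost all coefficients (Appendix E).

### 3.2 Serial Moments

We use only one measurement per time step. For $t_1<\dots<t_n$ and $\phi_k=K_{j_k}(B_k\mid\cdot)$, a *serial moment* is
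$$\mathbb P\big(x_{j_k}^{t_k}\in B_k\text{ for all }k\big)=\mathbb E\prod_{k=1}^n\phi_k\big(z^{t_k}_{pa(j_k)}\big).\tag{2}$$

For an event probability $\phi$ of variable $j$, let $a_m=\mathbb E[\phi(Z)H_m(Z)]$, where $Z$ is standard normal and $H_m$ is the monic Hermite polynomial. For *states* $\alpha,\beta\in\mathbb N^N$, define
$$M_j(\beta,\alpha)=\sum_{q\le\alpha,\ q\le\beta}\frac{v_j^{\alpha-q}\,w_j^{\beta-q}}{q!\,(\alpha-q)!\,(\beta-q)!}\;a_{|\alpha|+|\beta|-2|q|}.\tag{3}$$
A *path* is a sequence of states $\alpha^0,\dots,\alpha^n$ whose steps are labeled by pairs $(j_k,B_k)$. Its *weight* is $\mathrm{wt}=\prod_kM_{j_k}(\alpha^k,\alpha^{k-1})$. It is *closed* if $\alpha^0=\alpha^n=0$.

**Lemma 1 (Moment expansion).** *For distinct roots and sufficiently large gaps $h_k=t_{k+1}-t_k$, the moment (2) equals*
$$\sum_{\text{closed paths}}\mathrm{wt}\cdot\prod_{k=1}^{n-1}\alpha^k!\,\lambda^{h_k\alpha^k},\tag{4}$$
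*where the paths carry the labels in (2). For fixed $n$, the required gap and the sum of absolute values are uniformly bounded when $v,w$ are bounded and $\max_i|\lambda_i|$ is bounded away from $1$.*

The derivation is in Appendix A.

### 3.3 Inference

For estimation we take the observations to be binary, with $\phi_j(z)=K_j(\{1\}\mid z)$. Any other observation can be replaced by the indicator of an event with nonconstant probability.

**Parameter set.** Fix $d_z$, $\tau$ and $c_0>0$. Let $\Theta$ contain all $\vartheta=(F,A,Q,\phi)$ with roots of modulus at most $1-c_0$, coefficients of modulus at most $1/c_0$, and $Q\succeq c_0I$. The functions $\phi_j:\mathbb R\to[0,1]$ are only required to be measurable. With the weak-\* topology on these functions, $\Theta$ is compact and metrizable.

**Objective.** Choose $\gamma\in(\frac N{N+1},1)$ and set $L=\lceil(\log T)^\gamma\rceil$. There are at most $(d_x+1)^L$ moments $m(\vartheta)=\mathbb E\prod_kx_{j_k}^{t_k}$ with $1\le t_1<\dots<t_n\le L$. Let $\bar m$ be the corresponding average over all length-$L$ windows of the data. Our estimator is any
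$$\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\ \max_m\,|\bar m-m(\vartheta)|.\tag{5}$$

### 3.4 Identifiability and Convergence Analysis

Some changes cannot be detected. We may relabel the latents, or change the sign of a latent and reflect its channels. If all channels are even, we may also replace $z^t$ by $(-1)^tz^t$, which replaces $A_k$ by $(-1)^kA_k$. We call these changes *trivial*. They preserve $F$ and $G$ up to relabeling.

**Proposition 1 (Identifiability).** *Let a model satisfy Assumption 1 and have informative channels. Let any second model with $\hat d_z\hat\tau\le d_z\tau$ have the same serial moments. Then $\hat d_z=d_z$ and $\hat\tau=\tau$, and the two models have the same $F$, $A$, $Q$ and channels up to trivial changes.*

Identifiability proofs commonly use a fixed number of consecutive observations. The next result rules this out here.

**Proposition 2 (Fixed windows do not suffice).** *Let the observations be binary and conditionally independent given the latents. Suppose that all $R_{pp'}(h)$, $h\in\mathbb Z$, are nonzero, and that $R_{pp'}(h)=R_{pp'}(h')$ only when $h=h'$, or when $p=p'$ and $h=-h'$.*

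*Among continuous channels bounded away from $0$ and $1$, there is a set, residual in the supremum norm, on which the following holds for every $L$. Every transition model sufficiently close to $(A,Q)$ admits channels that reproduce the law of $(x^1,\dots,x^L)$ exactly.*

Our main result shows that this obstruction does not change the exponent of the convergence rate.

**Proposition 3 (Nearly parametric rate).** *Let $\vartheta_0\in\Theta$ satisfy Assumption 1 and have informative channels. There is a neighborhood $U$ of $\vartheta_0$ such that the following holds with probability tending to one, uniformly over true parameters $\vartheta\in U$. After changes that are trivial at $\vartheta_0$, the estimator (5) satisfies $\hat F=F$ and*
$$\max_k\|\hat A_k-A_k\|+\|\hat Q-Q\|\ \le\ T^{-1/2}(d_x+1)^Le^{2L}\ =\ T^{-1/2+o(1)}.$$

Thresholding $\hat A_k$ at $T^{-1/3}$ therefore recovers $G$ with probability tending to one, for each $\vartheta\in U$. The exponent $1/2$ cannot be improved even when $z$ is observed. Assumption 1 is needed only at the center of $U$, so the guarantee also covers nearby dynamics that violate it.

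The proofs are in Appendices B–D.

## 4 Examples

**1) Monotone and even channels.** A nonconstant monotone channel has $a_1\ne0$. By (4), the covariance of $x_j^{t+h}$ and $x_l^t$ contains $\lambda_i^h$ with coefficient $a_{j,1}a_{l,1}v_{ji}w_{li}$. Summing these coefficients for $j=l$ gives $a_{j,1}^2$, so covariances determine (1) up to signs.

This shortcut fails in general. If $\phi_j$ is even and $\phi_l-\frac12$ is odd, the two variables are uncorrelated at every nonzero lag, however strongly their parents interact. Even responses occur in the experiments of Brouillard et al., whose nonlinear decoders are smoothed absolute values. Our results cover them through higher moments.

**2) An edge that no fixed window detects.** Choose algebraically independent $\lambda_1,\lambda_2,b\in(0,\frac14)$. Put $s=\lambda_1b/(1-\lambda_1\lambda_2)$ and $d_h=(\lambda_1^h-\lambda_2^h)/(\lambda_1-\lambda_2)$, and take
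$$A_1=\begin{pmatrix}\lambda_1&0\\ b&\lambda_2\end{pmatrix},\qquad R(h)=\begin{pmatrix}\lambda_1^h&s\lambda_1^h\\ bd_h+s\lambda_2^h&sbd_h+\lambda_2^h\end{pmatrix}\quad(h\ge0).$$
Then $Q=R(0)-A_1R(0)A_1^\top$ is diagonal and positive definite. Both roots occur in $R_{22}$, so Assumption 1 holds.

All correlations are positive, and those compared in Proposition 2 are distinct rational functions. To check this, set $b=0$ in $R_{22}$ and $\lambda_1=0$ in $R_{21}$, and use $R_{21}(-h)=s\lambda_1^h$. For typical channels, a weak edge $z_2\to z_1$ can thus be added without changing the law of a prescribed window. The estimator still learns that this edge is absent.

**3) Some condition on the dynamics is needed.** Before rescaling, let $z_1^t=\eta_1^t$, $z_2^t=z_1^{t-1}+\eta_2^t$ and $z_3^t=z_2^{t-1}+\eta_3^t$, with unit noise variances. Observe $z_1,z_3$ exactly and $z_2$ with unit Gaussian noise. Then $x$ is itself an autoregression with independent innovations, in which $x_3^t$ has conditional mean $\frac12x_2^{t-1}+\frac12x_1^{t-2}$. Two different graphs with $\tau=2$ give the same observed law.

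## 5 Discussion

For generic connected linear Gaussian dynamics, single-parent structure can replace invertibility, additive noise and redundant measurements. Compared with observing the latents, the estimation error grows by at most a factor $T^{o(1)}$.

Several limitations remain. Brouillard et al. allow nonlinear transitions, so our theorem does not contain theirs. Some restriction on transitions is unavoidable, since a channel that reports only a sign can hide arbitrary dynamics in the magnitude. Assumption 1 excludes disconnected graphs and singular $A_\tau$. Our rate is asymptotic in $T$ for fixed dimension, and we give no efficient algorithm for (5). We do not know whether the factor $T^{o(1)}$ can be removed.

## A Derivation of the Moment Expansion

Let $y_1,\dots,y_n$ be standard jointly Gaussian variables with correlations $r_{kk'}$, and let $|\phi_k|\le1$. The density formula shows that $\mathbb E\prod_k\phi_k(y_k)$ is holomorphic and bounded near $r=0$, with radius and bound depending only on $n$. By the Kibble–Slepian formula (Slepian, 1972), its coefficient of $\prod_{k<k'}r_{kk'}^{m_{kk'}}$ is
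$$\prod_ka_{k,\deg k}\Big/\prod_{k<k'}m_{kk'}!,$$
where $\deg k$ is the sum of the exponents of the pairs containing $k$.

By (1), we have $r_{kk'}=\sum_iv_{j_{k'}i}w_{j_ki}u_{k,i}\cdots u_{k'-1,i}$ with $u_{k,i}=\lambda_i^{h_k}$. Substitution gives a power series in $u$, and Cauchy's estimates give the uniform bounds.

Each coefficient of this series is a finite multilinear expression in the sequences $(a_{k,m})_m$. It therefore suffices to verify (4) for $a_{k,m}=s_k^m$, when the series is $\exp(\sum_{k<k'}s_ks_{k'}r_{kk'})$.

To obtain this exponential, start from $f=1$ on $\mathbb C^N$. Apply the maps
$$f(X)\mapsto e^{s_k\,w_{j_k}\cdot X}f(X+s_kv_{j_k}),\qquad k=1,\dots,n,$$
with $f(X)\mapsto f(u_kX)$ between steps $k$ and $k+1$, and evaluate at $X=0$. The displayed map sends $X^\alpha$ to $\sum_\beta\alpha!\,M_{j_k}(\beta,\alpha)X^\beta$. The intermediate map multiplies $X^\alpha$ by $u_k^\alpha$. Composing them gives (4). ∎

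## B Identifiability

For a bounded real function $\phi$, write $S=\{m\ge1:a_m\ne0\}$.

**Lemma 2 (Bounded functions).** *Let $\phi,\hat\phi$ be bounded and real, with $\phi$ nonconstant. If $\hat a_m=\kappa\omega^ma_m$ for all $m\ge1$, where $\kappa\ne0$ and $|\omega|=1$, then $\omega=\pm1$. Moreover, $S$ is infinite and $\gcd S\in\{1,2\}$.*

*Proof.* The entire function $\Phi(\mu)=\sum_{m\ge1}a_m\mu^m/m!$ is the convolution of $\phi-a_0$ with the standard Gaussian density. Hence $|\Phi(\mu)|\le Ce^{(\operatorname{Im}\mu)^2/2}$, and likewise for $\hat\Phi(\mu)=\kappa\Phi(\omega\mu)$.

The coefficients are real, so $\omega^{2m}=\bar\kappa/\kappa$ on $S$, which gives $|\Phi(\omega^2\mu)|=|\Phi(\mu)|$. Thus
$$|\Phi(\mu)|\le C'\exp\big(\tfrac12\operatorname{dist}(\mu,\omega^k\mathbb R)^2\big)\qquad\text{for all }k\in\mathbb Z.$$

If $\omega^4\ne1$, finitely many of these lines cut the plane into sectors of angle less than $\pi/2$. The Phragmén–Lindelöf principle bounds $\Phi$ by $C'$ in each sector.

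If $\omega=\pm\mathrm i$, consider $\Phi(\mu)e^{\mathrm i\epsilon\mu^2}$ for $\mu=x+\mathrm iy$ in the first quadrant. Its modulus is at most $C'$ where $y\le4\epsilon x$ or $x\le4\epsilon y$. The remaining sector has angle less than $\pi/2$, so the bound holds there too. Let $\epsilon\to0$, and treat the other quadrants likewise.

In either case $\Phi$ is constant by Liouville's theorem, a contradiction. Taking $\hat\phi=\phi$ and $\omega=e^{2\pi\mathrm i/\gcd S}$ gives $\gcd S\le2$. Finally, $S$ is infinite because $\phi$ is not a polynomial. ∎

The next lemma serves for both identification and estimation. Fix one event for each variable $j$, with probability $\phi_j$. Consider two sequences of models with $N$ distinct roots, whose quantities $v,w,a_m$ and $\hat v,\hat w,\hat a_m$ converge to those of two limit models. Let $\delta\to0$ along the sequence, and write $x\approx y$ for $x-y=O(\delta)$. The constant may depend on the quantities compared. Constant sequences with $\delta=0$ give exact equalities.

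**Lemma 3 (Paths determine correlations).** *Suppose the first limit model satisfies Assumption 1 and its functions $\phi_j$ are nonconstant. If $\widehat{\mathrm{wt}}\approx\mathrm{wt}$ for every closed path, there are signs $\omega_j$ such that*
$$\hat v_{ji}\hat w_{li}\approx\omega_j\omega_l\,v_{ji}w_{li}\qquad\text{for all }j,l,i.$$

*Proof.* "Nonzero" will mean having a nonzero limit, and $S_j,I_j$ refer to the first limit model. The relation $\approx$ is preserved by sums, products and division by nonzero quantities. If $x$ converges and $x^k\approx1$ for some $k\ge1$, then $x\approx\lim x$, because $x^k-1$ has simple zeros.

**Key idea.** Closed paths determine the entries of $M_j$ up to one unknown factor per state. We show that these factors come from rescaling the $N$ modes, which leaves (1) unchanged.

**Step 1.** The paths $0\to\alpha\to0$ with both labels $j$ give $\hat a_m^2\hat c_j^\alpha\approx a_m^2c_j^\alpha$ for $|\alpha|=m$. Summing with multinomial coefficients gives $\hat a_m^2\approx a_m^2$. Taking $m\in S_j$ and expanding $c_{ji}=c_{ji}(\sum_{i'}c_{ji'})^{m-1}$ then gives $\hat c_j\approx c_j$.

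Call a state *live* if it lies on a closed path of nonzero weight. For each live $\alpha$, fix such a path and split it at $\alpha$. Let $\chi(\alpha)$ be the ratio $\widehat{\mathrm{wt}}/\mathrm{wt}$ for its first part, using the empty path for $\chi(0)=1$. The ratio for the second part is $\approx1/\chi(\alpha)$. Joining the first part for $\alpha$ to the second part for $\beta$ by one step gives
$$\chi(\alpha)\,\hat M_l(\beta,\alpha)\approx\chi(\beta)\,M_l(\beta,\alpha)\qquad(\alpha,\beta\text{ live}).\tag{6}$$

**Step 2.** Fix $j$ with $|I_j|\ge2$, omit this index, and put $g=\gcd S$. Let $\Delta_n$ be the set of states supported on $I$ with $|\alpha|=n$. For states supported on $I$,
$$M(\beta,\alpha)=\frac{v^\alpha w^\beta}{\alpha!\beta!}P(\alpha,\beta),\qquad P(\alpha,\beta)=\sum_qq!\binom\alpha q\binom\beta qc^{-q}a_{|\alpha|+|\beta|-2|q|}.$$
The function $P$ is symmetric. Call two states *neighbors* if it is nonzero on them.

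Fix $\alpha\in\Delta_n$ and $s\in S$. On $\Delta_{n+s}$, the function $P(\alpha,\cdot)$ is a polynomial with leading part $a_sc^{-\alpha}\beta^\alpha$. Since $|I|\ge2$, this monomial is not identically zero on $\sum_i\beta_i=0$. The polynomial therefore has degree exactly $n$ on the hyperplane $\sum_i\beta_i=n+s$.

By Lagrange interpolation on a simplex, a polynomial of degree at most $n+s$ on this hyperplane is determined linearly by its values on $\Delta_{n+s}$. This has two consequences.

- Every state in $\Delta_n$ has a neighbor in $\Delta_{n+s}$.
- Any two states in $\Delta_n$ have a common neighbor: choose $s\ge n$ and multiply their polynomials.

All large multiples of $g$ are sums of elements of $S$. Hence any two states supported on $I$ whose degrees agree modulo $g$ are joined by a chain of neighbors in that residue class. In particular, all states in $\Delta_n$ are live when $g\mid n$.

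**Step 3.** For $i\in I$, put $\theta_{ji}=\hat w_{ji}/w_{ji}\approx v_{ji}/\hat v_{ji}$. On the live states just found, put $\psi(\alpha)=\chi(\alpha)\theta_j^{-\alpha}$. Equation (6) becomes
$$\psi(\alpha)\hat P(\alpha,\beta)\approx\psi(\beta)P(\alpha,\beta).\tag{7}$$
Taking $\alpha=0$ shows that $\psi\approx\hat a_s/a_s\approx\psi_s$ on $\Delta_s$ for $s\in S$, where $\psi_s$ is a constant sign.

Suppose $g\mid n$, $s\in S$, and $\psi\approx\psi_{n+s}$ on $\Delta_{n+s}$ for a constant sign $\psi_{n+s}$. Comparing leading parts in (7) gives $\psi(\alpha)\psi_s\approx\psi_{n+s}$ for every $\alpha\in\Delta_n$. Since $S$ is infinite, any multiple of $g$ can be raised to an element of $S$ by adding elements of $S$. Descending from that element shows that $\psi\approx\psi_n\in\{\pm1\}$ on $\Delta_n$ whenever $g\mid n$, with $\psi_{n+s}=\psi_n\psi_s$.

The ratio $\psi_{n+g}/\psi_n$ is unchanged by adding elements of $S$ to $n$, so it is constant. Thus $\psi_n=\omega^n$ for some $\omega$ of modulus one. By (7) with $\alpha=0$, we have $\hat a_m\approx\omega^ma_m$ whenever $g\mid m$. The other coefficients tend to zero in both models. Lemma 2, applied to the limits, gives $\omega=\pm1$.

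Replace $\theta_j$ by $\omega\theta_j$. Now let $\alpha,\beta\in\mathbb N^N$ agree outside $I$, with degrees congruent modulo $g$. In (3), the outside coordinates contribute only powers of $c_{ji}$ and factorials. Comparing terms therefore gives
$$\hat M_j(\beta,\alpha)\approx\theta_j^{\beta-\alpha}M_j(\beta,\alpha).$$
In the limit, the outside coordinates contribute just $\prod_{i\notin I}1/\alpha_i!$. So the chains of Step 2 keep nonzero weights, in both directions, when fixed outside coordinates are added. Applying (6) along a chain proves the following.

> (∗) If $\alpha$ is live, $\beta-\alpha$ is supported on $I_j$, and $|\beta|-|\alpha|$ is even, then $\beta$ is live and $\chi(\beta)\approx\theta_j^{\beta-\alpha}\chi(\alpha)$.

**Step 4.** Choose a spanning tree of the graph in Assumption 1(ii). For each tree edge $\{i,i'\}$, choose $j$ with $i,i'\in I_j$. Fix one such $j_0$ and some $i_0\in I_{j_0}$. Define $\theta\in\mathbb C^N$ by $\theta_{i_0}=\theta_{j_0i_0}$ and by $\theta_i/\theta_{i'}=\theta_{ji}/\theta_{ji'}$ along tree edges.

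By (∗), two reversible operations preserve liveness and preserve $\chi(\alpha)\theta^{-\alpha}$ up to $\approx$: moving one unit along a tree edge, and removing $2e_{i_0}$. They reduce every state to $0$ or $e_{i_0}$. Thus all states of even degree are live, with $\chi(\alpha)\approx\theta^\alpha$. Either no state of odd degree is live, or all are, with $\chi(\alpha)\approx\kappa\theta^\alpha$ for one nonzero $\kappa$.

**Step 5.** Take any variable $l$, any $i\in I_l$ and any $m\in S_l$. The path $0\to me_i\to0$ has nonzero weight, so all states of degree $m$ are live. Let $\kappa_m$ be $1$ for even $m$ and $\kappa$ for odd $m$. Applying (6) to steps from and to $0$ gives
$$\hat a_m\hat w_l^\beta\approx\kappa_ma_m(\theta w_l)^\beta,\qquad\kappa_m\hat a_m(\theta\hat v_l)^\beta\approx a_mv_l^\beta\qquad(|\beta|=m).$$
Put $\omega_l=\hat w_{li}/(\theta_iw_{li})$. Compare $\beta=(m-1)e_i+e_{i'}$ with $\beta=me_i$, and use $\hat c_{li}\approx c_{li}$. This yields
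$$\hat w_l\approx\omega_l\theta w_l,\qquad\hat v_l\approx\omega_l^{-1}\theta^{-1}v_l,\qquad\hat a_m\omega_l^m\approx\kappa_ma_m\quad(m\in S_l).\tag{8}$$

Choose $m<m'$ in $S_l$ of equal parity. Squaring the last relation gives $\omega_l^{2(m'-m)}\approx1$, so $\omega_l\approx\lim\omega_l$, a root of unity. Apply Lemma 2 to the even or odd parts of the limit functions, according to that parity. It gives $\omega_l\approx\pm1$.

If odd states are live, some $S_l$ contains an odd number, since otherwise every nonzero step preserves parity. Then (8) gives $\kappa\approx\pm1$. Multiplying $\theta$ and every $\omega_l$ by this sign makes $\kappa\approx1$. The first two relations in (8) prove the lemma. ∎

### Proof of Proposition 1

For each $j$, choose a nonconstant event probability $\phi_j$ in the first model. Choose it not even if the channel is not even.

**Step 1.** By (4), the autocovariance of this event is, for large $h$, a sum of exponentials $\mu^h$ whose bases form the set
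$$\Lambda_j=\{\lambda^\alpha:\alpha\text{ is supported on }I_j,\ |\alpha|\in S_j\}.$$
In the second model it is $\sum_{m\ge1}\hat a_m^2\hat R_{jj}(h)^m/m!$. For large $h$, $\hat R_{jj}(h)$ is a combination of terms $h^k\hat\lambda_i^h$.

For every $\epsilon>0$, each expression is a finite combination of terms $h^k\mu^h$ with $|\mu|>\epsilon$, plus $O(\epsilon^h)$. Such an expansion is unique, as the poles of its generating function show. Hence a positive power of each $\lambda_i$ is a product of nonzero roots of the second model. Those roots therefore generate a group of rank at least $N$. There are at most $N$ of them, so there are exactly $N$ and they satisfy Assumption 1(i). Equation (4) now gives $\hat\Lambda_j=\Lambda_j$.

**Step 2.** Modulo roots of unity, $\mathbb C^\times$ is a rational vector space. The extreme rays of the cone generated by $\Lambda_j$ pass through the roots indexed by $I_j$. We may therefore relabel so that $\hat\lambda_i$ lies on the ray of $\lambda_i$ and $\hat I_j=I_j$.

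Let $i,i'\in I_j$ be distinct, and let $r=\min S_j$. The first points of $\Lambda_j$ on their rays are $\lambda_i^r$ and $\lambda_{i'}^r$. The segment between these contains exactly $r+1$ points of $\Lambda_j$. So $\hat r=r$, and $\hat\lambda_i=\zeta_i\lambda_i$ for a root of unity $\zeta_i$. By Assumption 1(ii), this applies to every $i$.

Now $\lambda^\alpha=\hat\lambda^\beta$ forces $\alpha=\beta$. Hence $\zeta^\alpha=1$ for every exponent $\alpha$ occurring in any $\Lambda_j$. The $\zeta_i$ are therefore constant on each $I_j$, and by connectedness they have one common value $\zeta$. It satisfies $\zeta^m=1$ for all $m$ in every $S_j$.

By Lemma 2, either $\zeta=1$, or $\zeta=-1$ and all channels of the first model are even. In the latter case, replace its $z^t$ by $(-1)^tz^t$. This preserves its serial moments and Assumption 1. We may thus assume $\hat\lambda=\lambda$.

**Step 3.** Apply uniqueness of exponential expansions to (4), one gap at a time. All closed paths have equal weights in the two models, whatever events label them. Lemma 3 with $\delta=0$ gives
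$$\hat R_{jl}(h)=\omega_j\omega_lR_{jl}(h)\qquad(h\ge0).$$
The latent covariance is nonsingular, so $j$ and $l$ share a parent exactly when $|R_{jl}(0)|=1$. The groupings therefore agree, and $\omega_j$ depends only on $pa(j)$. After relabeling and changing signs, the latent processes have the same law. They thus have the same $d_z,\tau,A,Q$.

**Step 4.** In the notation before these sign changes, (6) also holds when the inserted step uses any other event of variable $l$. Let $a'_m$ be the Hermite coefficients for that event. Taking $\alpha=0$, and using (8) and $\chi(\beta)=\theta^\beta$, gives $\hat a'_m\omega_l^m=a'_m$ whenever states of degree $m$ are live.

If odd states are not live, all channels of the first model are even. Then $\hat a_m'^2=a_m'^2=0$ for odd $m$, as in Step 1 of Lemma 3. So the identity holds for every $m$. Completeness of the Hermite polynomials gives $\hat K_l(B\mid\omega_lz)=K_l(B\mid z)$ almost everywhere. ∎

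## C Convergence Rate

We prove Proposition 3.

**Step 1.** Latent values at distinct times, one per time, have a nondegenerate Gaussian density that is $L^1$-continuous in $(A,Q)$. Approximating this density by finite sums of product functions shows that every serial moment is continuous on $\Theta$. In particular, the minimum in (5) exists.

For jointly Gaussian families, the maximal correlation between square-integrable functions equals that between linear functions (Kolmogorov and Rozanov, 1960). Together with conditional independence over time, this shows that products from disjoint windows have covariance decaying geometrically with their separation, uniformly on $\Theta$. Hence $\operatorname{Var}\bar m=O(L/T)$.

Put $\varepsilon=T^{-1/2}(d_x+1)^L$. By Chebyshev's inequality and a union bound, all empirical moments are within $\varepsilon/2$ of their expectations, except with probability $O(L(d_x+1)^{-L})$. On this event, the moments of $\hat\vartheta$ and $\vartheta$ within a window of length $L$ differ by at most $\varepsilon$.

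**Step 2.** It remains to show that this agreement implies $\hat F=F$ and error at most $\varepsilon e^{2L}$, for large $T$ and $\vartheta$ near $\vartheta_0$. Suppose not. There is then a sequence of counterexamples with $T\to\infty$ and $\vartheta\to\vartheta_0$. By compactness, we may assume that $\hat\vartheta$ converges. Its limit has the serial moments of $\vartheta_0$.

By Proposition 1, we can apply fixed changes, trivial at $\vartheta_0$, so that $\hat\vartheta\to\vartheta_0$. At every parameter, these changes preserve the moments whose gaps are all even. We use only those moments below. Eventually $\hat F=F$. The limiting roots are simple, so $\lambda,v,w$ and $\hat\lambda,\hat v,\hat w$ can be chosen with common limits.

**Key idea.** Canceling the exponentials of degree at most $J$ amplifies errors by $e^{O(J^N)}$, but shrinks all remaining exponentials by $e^{-cJ^{N+1}}$. The extra power of $J$ gives the nearly parametric rate.

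**Step 3.** Write $\mu_\beta=\lambda^{2\beta}$ and $\hat\mu_\beta=\hat\lambda^{2\beta}$. Both have modulus at most $\rho^{|\beta|}$, where $\rho=(1-c_0)^2$. Let $J=\lceil C_0(\log T)^{1/(N+1)}\rceil$ for a large constant $C_0$. For a fixed state $\alpha$, define
$$f_\alpha(y)=\prod_{|\beta|\le J,\ \beta\ne\alpha}(y-\mu_\beta)(y-\hat\mu_\beta).$$
Its degree is $D=O(J^N)=o(L)$. For large $T$, it has three properties.

- **(a)** The absolute values of its coefficients sum to at most $\prod_\beta(1+\rho^{|\beta|})^2=O(1)$. Thus $f_\alpha=O(1)$ and $f'_\alpha=O(D)$ on the closed unit disc.
- **(b)** We have $|f_\alpha(\mu_\alpha)|\ge e^{-O(D)}$. Outside a fixed finite set of indices, the zeros have modulus below $|\mu_\alpha|/2$. The remaining zeros stay away from $\mu_\alpha$ by Assumption 1(i) at $\vartheta_0$.
- **(c)** If $|y|\le\rho^J$, then $|f_\alpha(y)|\le\prod_{|\beta|\le J,\,\beta\ne\alpha}(2\rho^{|\beta|})^2\le e^{-cJ^{N+1}}\le\varepsilon$. Here $c>0$ depends only on $\rho$ and $N$, and $C_0$ is chosen accordingly.

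**Step 4.** Fix a closed path with interior states $\alpha^1,\dots,\alpha^{n-1}$. Choose a fixed $h_0$ large enough for Lemma 1, and let $h\in\{h_0,h_0+1\}$.

Consider the moments with this path's labels and gaps $2(h+d_k)$, where $0\le d_k\le D$. They fit in a window of length $L$ for large $T$. Multiply each by the product over $k$ of the coefficient of $y^{d_k}$ in $f_{\alpha^k}$, and sum. By (a), the results for the two models differ by $O(\varepsilon)$.

In (4), this operation multiplies the term with states $\beta^k$ and gaps $2h$ by $\prod_kf_{\alpha^k}(\mu_{\beta^k})$. Among terms with all $|\beta^k|\le J$, only the chosen path survives. The other terms sum to $O(\varepsilon)$, by (a), (c) and Lemma 1. The same holds for the second model, so
$$\widehat{\mathrm{wt}}\prod_k\hat\mu_{\alpha^k}^h\,f_{\alpha^k}(\hat\mu_{\alpha^k})-\mathrm{wt}\prod_k\mu_{\alpha^k}^h\,f_{\alpha^k}(\mu_{\alpha^k})=O(\varepsilon).\tag{9}$$

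**Step 5.** Given $i$, choose $j$ with $i\in I_j$ and $m\in S_j$. Use the path $0\to\alpha\to0$ with $\alpha=me_i$, whose weight has a nonzero limit. Subtract $\hat\mu_\alpha$ times (9) at $h_0$ from (9) at $h_0+1$. This gives
$$\mathrm{wt}\cdot\mu_\alpha^{h_0}f_\alpha(\mu_\alpha)(\hat\mu_\alpha-\mu_\alpha)=O(\varepsilon).$$
By (b), $|\hat\lambda_i^{2m}-\lambda_i^{2m}|\le\varepsilon e^{O(D)}$. The two roots have the same nonzero limit, so $|\hat\lambda_i-\lambda_i|\le\varepsilon e^{O(D)}$.

For any fixed closed path, we may now replace $\hat\mu$ by $\mu$ in (9), at a cost of $\varepsilon e^{O(D)}$ by (a). Dividing and using (b) gives $|\widehat{\mathrm{wt}}-\mathrm{wt}|\le\varepsilon e^{O(D)}$.

Since $D=o(L)$, Lemma 3 applies with $\delta=\varepsilon e^L\to0$. Up to signs of the latents, (1) then gives $\hat R(h)-R(h)=O(\delta)$ for $0\le h\le\tau$. The Yule–Walker equations express $(A,Q)$ as a smooth function of these matrices. The parameter error is therefore $O(\varepsilon e^L)$, contradicting the choice of the sequence. ∎

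## D Fixed Windows

We prove Proposition 2. Fix $L$. For a nonempty set $E$ of pairs $(j,t)$ with $1\le t\le L$, put
$$m_E(\phi)=\mathbb E\prod_{(j,t)\in E}\phi_j(z^t_{pa(j)}).$$
These numbers determine the law of the window. Each is a continuous polynomial on the Banach space $C_b(\mathbb R)^{d_x}$.

Call two sets equivalent if a bijection between them preserves the labels $j$ and all latent correlations. By hypothesis, that bijection preserves correlations under every transition model. It thus suffices to match $m_{E_1},\dots,m_{E_r}$, with one representative per class.

**Step 1.** We show that these polynomials are algebraically independent. A monomial in them is an expectation over a labeled Gaussian vector with one independent block per factor. Correlations within a block are nonzero, so the covariance matrix determines the blocks. Different monomials therefore have different covariance matrices, even after permutations that preserve labels.

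Suppose there is a linear relation among monomials. Separate it according to the degree in each $\phi_j$, polarize, extend complex-linearly, and substitute the functions $z\mapsto e^{\mathrm i\xi_kz}$. Each monomial becomes a positive combination of the functions $\exp(-\frac12\xi^\top\Sigma\xi)$, where $\Sigma$ ranges over the label-preserving permutations of its covariance. Exponentials of distinct quadratic forms are linearly independent, as restriction to a generic line shows. The relation is therefore trivial.

**Step 2.** For a finite-dimensional subspace $V\subset C_b(\mathbb R)^{d_x}$, the polynomial relations valid on $V$ form a prime ideal, which shrinks as $V$ grows. Chains of prime ideals in a polynomial ring have bounded length. By Step 1, the ideal is thus zero for some $V$.

In characteristic zero, algebraically independent polynomials have a Jacobian of full rank at some point. Hence there are directions $\psi_1,\dots,\psi_r$ along which the Jacobian determinant is a nonzero polynomial in $\phi$. It is nonzero on a dense open set.

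**Step 3.** Take channels $\phi$ in this set. The map
$$(y,\hat A,\hat Q)\mapsto\Big(m_{E_k}\big(\phi+\textstyle\sum_iy_i\psi_i;\ \hat A,\hat Q\big)\Big)_{k\le r}$$
is polynomial in $y$, with coefficients continuous in the dynamics. By the implicit function theorem, every nearby $(\hat A,\hat Q)$ admits a small $y$ that restores all the moments. The perturbed functions remain in $(0,1)$. Intersecting the dense open sets over $L$ finishes the proof. ∎

## E Genericity of Assumption 1

Fix a connected graph containing all own lags, with $N\ge2$. We work before rescaling to unit variance, since rescaling does not affect the assumption.

**Part (i).** For nonzero $\alpha=\alpha^+-\alpha^-\in\mathbb Z^N$, multiply $\lambda^{\alpha^+}-\lambda^{\alpha^-}$ over all orderings of the roots. The product is symmetric, so it is a polynomial in the coefficients. It is not identically zero, because diagonal models realize arbitrary real roots. The same is true of $\det A_\tau$. Removing countably many null sets gives (i).

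**Part (ii).** Suppose the roots are distinct. The Hankel matrix $(R_{pp}(h+h'))_{0\le h,h'<N}$ equals $V\operatorname{diag}(c_p)V^\top$, where $V$ is an invertible Vandermonde matrix. The size of any union of sets $I_p$ is therefore the rank of the corresponding stacked Hankel matrices. Their entries are rational in $(A,Q)$. So these sizes, and hence the sizes of pairwise intersections, are constant outside a proper algebraic set.

At a diagonal model with distinct nonzero roots, the sets $I_p$ cover all roots. Add a single edge $p\to p'$ to such a model. The spectral density of $z_{p'}$ acquires a pole at every root of $z_p$, so $I_p\cap I_{p'}\ne\emptyset$. Each property persists on an open set, by continuity of the $c_{pi}$, and therefore holds almost everywhere.

Thus, almost everywhere, the sets $I_p$ cover the roots and intersect along every edge of $G$. Since $G$ is connected, (ii) follows. ∎
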